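# NOTES ON THE CHOICE OF THE EXPONENT IN CROSS-MATCHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two catalogues of $n$ objects can be cross-matched by solving an assignment problem whose costs are $p$-th powers of distances. On the line, the exponent $p>1$ is irrelevant. We determine how much it can matter in each fixed dimension $d\ge2$. In the worst case, the set of exponents for which the true matching is optimal has $n^{\Theta(\log n)}$ connected components. In the worst case over distributions, $\Theta(\log^2 n/\epsilon^2)$ labelled examples are necessary and sufficient to find an exponent whose probability of success is within a small $\epsilon$ of the best. On the circle this number is $\Theta(\log n/\epsilon^2)$. Under the Exponential Time Hypothesis, no polynomial-time algorithm decides whether a labelled planar instance has any successful exponent. The planar lower bounds come from one construction, in which the assignment problem extracts $\Theta(\log^2 n)$ bits from $p$ and evaluates a prescribed CNF formula on them. They are not claimed for i.i.d. Gaussian noise.

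## 1. Introduction

Two telescopes observe the same $n$ objects and report positions $x_1,\dots,x_n$ and $y_1,\dots,y_n$ in $\mathbb R^d$. A standard way to pair the observations [4] is to solve

$$\min_{\tau\in\mathfrak S_n}\sum_{i=1}^n W_{i\tau(i)}(p),\qquad W_{ij}(p)=\|x_i-y_j\|_2^p\quad\text{or}\quad W_{ij}(p)=\|x_i-y_j\|_p^p. \tag{1}$$

Our results hold for both families of costs. Particular costs, notably $p=2$, are analysed under noise models in [7, 15, 17], and [15] asks whether other exponents can do better. Khalife [14] proposes to choose the cost that maximizes the probability of a correct matching under a given distribution. He shows that the choice among convex costs is immaterial on the line, and gives existence results for a best cost in higher dimension. We ask how badly the first statement can fail, and what it takes to find a best exponent.

An *instance* $I=(x,y)$ is always labelled so that the true matching is $\mathsf{Id}$. Its *success set* is

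$$S(I)=\{p>1:\ \mathsf{Id}\text{ is a solution of Problem 1}\}.$$

As in [14], a tie counts as a success. Let $\mathsf{VC}(n)$ be the VC dimension of the functions $I\mapsto\mathbf 1\{p\in S(I)\}$, $p>1$, on instances of size $n$. A *tuning rule* receives independent labelled instances from an unknown distribution $\mathcal D$ and returns an exponent $\hat p$. Let $N(n,\epsilon)$ be the least number of instances with which some rule achieves

$$\mathbb P_{I\sim\mathcal D}(\hat p\in S(I))>\sup_{p>1}\mathbb P_{I\sim\mathcal D}(p\in S(I))-\epsilon$$

with probability at least $99/100$, for every $\mathcal D$. Throughout, $0<\epsilon<1/64$.

**Theorem 1.** *Fix $d\ge2$. For large $n$, the maximum number of connected components of $S(I)$ is $n^{\Theta(\log n)}$, and*

$$\mathsf{VC}(n)=\Theta(\log^2n),\qquad N(n,\epsilon)=\Theta(\log^2n/\epsilon^2).$$

*The last two estimates also hold if $p$ is restricted to the integers, or to any nondegenerate subinterval of $(1,\infty)$.*

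The lower bounds hold because the success set can be prescribed by a formula.

**Theorem 2.** *Let $m\ge1$ and $M=20(m+1)2^m$. There are integers $t_v\in[0,M^m)$, strictly increasing in the lexicographic order of $v\in\{0,1\}^{m^2}$, with the following property. Let $\alpha>1$, $\beta>0$ and $p_v=\alpha+\beta t_v$. For every CNF formula $F$ with $m^2$ variables and $C$ clauses, there is a planar instance $I_F$ of size at most $(C+1)^22^{O(m)}$ such that:*

1. *if $F(v)=1$, then $\mathsf{Id}$ is the unique solution of Problem 1 at $p_v$;*
2. *if $p\in S(I_F)$, then $|p-p_v|<\beta/2$ for some $v$ with $F(v)=1$.*

The Exponential Time Hypothesis (ETH) says that 3-SAT on $\nu$ variables requires time $2^{\Omega(\nu)}$. Its strong form (SETH) says that for every $c>0$ there is $k$ such that $k$-SAT cannot be solved in time $O(2^{(1-c)\nu})$ [12].

**Corollary 1.** *Consider planar instances with rational coordinates and total bit size $s$. Under ETH, no algorithm decides whether $S(I)\ne\emptyset$ in time $s^{o(\log s)}$. Under SETH, for every $c>0$, no algorithm given $I$ and $P$ decides in time $P^{1-c}s^{O(1)}$ whether $S(I)$ contains an integer $p\le P$.*

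The model of tuning is that of Gupta and Roughgarden [10]. Dimensions $\Theta(\log n)$ and $\Theta(n)$ are known for other one-parameter families of algorithms [3]. For Problem 1, the general method of [2], applied to the $n!$ competing matchings, gives $\mathsf{VC}(n)=O(n\log n)$. We know of no earlier lower bound growing with $n$. Changes of the optimal matching with the exponent are studied by Buklei [5] for concave costs on the line.

The closest techniques come from parametric shortest paths. Our upper bound uses Gusfield's halving argument [11], which [9] extends to polynomial weights. Carstensen [6] and Mulmuley and Shah [16] show that a shortest path can change $n^{\Omega(\log n)}$ times, and Gajjar and Radhakrishnan [9] achieve this in planar graphs. From these works we borrow a recursion with three copies and a link that shifts labels, and from [9] the use of quadratic penalties to make the link planar.

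Their weights are affine in the parameter, so each solution is optimal on a single interval. Here the *same* matching has to lose and regain optimality at superpolynomially many prescribed exponents. The main new ingredient is a network whose shortest-path length is an exact square (Lemma 3). This lets us control the sign of a cycle at the finest scale.

## 2. Example with observations on a circle

On the line, $S(I)$ is either empty or equal to $(1,\infty)$, by [14, Proposition 1] and strict convexity. Remark 1 of [14] proposes an extension to the circle. The extension is valid for observations in a half-circle, but it fails in general, already for $n=2$.

**Proposition 1.** *Let $n\ge2$, and let $W_{ij}(p)$ be the $p$-th power of the geodesic distance on a circle. Then $S(I)$ has $O(n^2)$ components, $\lfloor\log_2n\rfloor\le\mathsf{VC}(n)\le O(\log n)$, and $N(n,\epsilon)=\Theta(\log n/\epsilon^2)$.*

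The tools of the proof will be used again in the plane. The first is Descartes' rule [13]: if $\lambda_1<\dots<\lambda_k$ and all $c_i\ne0$, then $\sum_ic_ie^{\lambda_ip}$ has at most as many real zeros as $(c_i)$ has sign changes.

**Lemma 1.** *(a) If every success set has at most $K\ge2$ components, then $\mathsf{VC}(n)=O(\log K)$ and $N(n,\epsilon)=O(\log K/\epsilon^2)$.*

*(b) Suppose there are instances $I_{j,b}$, for $1\le j\le V$ and $b\in\{0,1\}$, such that $S(I_{j,0})\cap S(I_{j,1})=\emptyset$ for all $j$, and $\bigcap_jS(I_{j,v_j})\neq\emptyset$ for all $v\in\{0,1\}^V$. Then $\mathsf{VC}(n)\ge V$ and $N(n,\epsilon)\ge V/(320\epsilon^2)$.*

*Proof.* We use two facts about agnostic learning of a class of VC dimension $V\ge1$, with excess error $\epsilon$ and confidence $99/100$. Empirical error minimization succeeds with $O(V/\epsilon^2)$ examples, and every learner needs $V/(320\epsilon^2)$ examples [1, Theorems 4.10 and 5.2].

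(a) The success sets of $\ell$ instances have at most $2K\ell$ endpoints, so they produce at most $4K\ell+1$ membership patterns. Shattering therefore forces $\ell=O(\log K)$. Apply the first fact with all labels equal to $1$.

(b) The instances $I_{j,1}$ are shattered. A tuning rule also gives a learner for the class of all binary functions on $\{1,\dots,V\}$. Replace each example $(j,b)$ by $I_{j,b}$, and return $\hat v_j=\mathbf 1\{\hat p\in S(I_{j,1})\}$. Success of $\hat p$ on $I_{j,b}$ implies $\hat v_j=b$. Moreover, the accuracy of each $v$ is the success probability of some exponent. So the excess error of $\hat v$ is at most that of $\hat p$, and the second fact applies. □

Next we imitate a polynomial by a difference of costs. Given a polynomial $Q$ of degree less than $k$ and numbers $\theta,\eta>0$, write $Q((z-1)/\theta)=\sum_{i=0}^{k-1}c_iz^i$ and set

$$u_i=i\theta,\qquad u_i'=u_i+\eta c_i,\qquad f_Q(p)=\sum_{i=0}^{k-1}\big(e^{pu_i'}-e^{pu_i}\big). \tag{2}$$

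**Lemma 2.** *As $\eta\to0$ and then $\theta\to0$, all $u_i,u_i'$ tend to $0$, and $f_Q(p)/(\eta p)\to Q(p)$ uniformly on each interval $[1,P]$. If $k=3$ and $A\ge2$ bounds $P$ and the absolute values of the coefficients of $Q$, the error is $O(A^4\theta+A^3\eta\theta^{-4})$ whenever $A^4\theta+A^3\eta\theta^{-4}\le1$.*

*Proof.* We have

$$\frac{f_Q(p)}{\eta p}=\sum_ie^{pi\theta}\,\frac{e^{p\eta c_i}-1}{\eta p}\ \xrightarrow[\eta\to0]{}\ Q\Big(\frac{e^{p\theta}-1}{\theta}\Big)\ \xrightarrow[\theta\to0]{}\ Q(p).$$

For the error bound, use $|e^z-1-z|\le z^2$ for $|z|\le1$, together with $|c_i|\le3A\theta^{-2}$ and $|Q'|=O(A^2)$ on $[0,A+1]$. □

*Proof of Proposition 1.* We recall why some cyclic shift of the sorted lists is optimal (see [8]). Identify the circle with $\mathbb R/\mathbb Z$. Lift the sorted lists to nondecreasing sequences $X_i,Y_i$, $i\in\mathbb Z$, with $X_{i+n}=X_i+1$ and $Y_{i+n}=Y_i+1$. An optimal matching lifts to a bijection $g$ of $\mathbb Z$ with $g(i+n)=g(i)+n$ and cost $\sum_{i=1}^n|X_i-Y_{g(i)}|^p$.

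If $g(i)>g(i+1)$, exchange these two values in every period. By convexity the cost does not increase, while the integer $\sum_{i=1}^n(g(i)-i)^2$ decreases. The process therefore ends at a shift, and projecting back to the circle does not increase the cost. So $S(I)$ is determined by the signs of $n$ exponential sums with at most $2n$ terms each. Descartes' rule and Lemma 1(a) give the upper bounds.

For the lower bounds, place $x_0,y_0,\dots,x_{n-1},y_{n-1}$ in this cyclic order. Using (2) with $k=n$, give the arcs $x_iy_i$ and $y_ix_{i+1}$ the lengths $e^{u_i}$ and $e^{u_i'}$. Rescaling the circle does not affect optimality. Only two matchings pair neighbours: $\mathsf{Id}$, and a rotation whose cost exceeds that of $\mathsf{Id}$ by $f_Q(p)$. When all $u_i,u_i'$ are small, every other matching costs more than both on $[1,n+1]$.

Let $V=\lfloor\log_2n\rfloor$. By interpolation, choose $Q_j$ so that, for $0\le\ell<2^V$, the value $Q_j(2+\ell)$ is $1$ if the $j$-th bit of $\ell$ is $1$, and $-1$ otherwise. By Lemma 2 we can give $f_{Q_j}$ the same signs at these points. Let $I_{j,1}$ be the resulting instance.

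To obtain $I_{j,0}$, lengthen one arc $y_ix_{i+1}$ slightly and declare the rotation to be the true matching. For every $p>1$, success on $I_{j,1}$ requires $f_{Q_j}(p)\ge0$, and success on $I_{j,0}$ requires $f_{Q_j}(p)<0$. If the lengthening is small, the exponents $2+\ell$ realize all patterns. Lemma 1(b) concludes. □

## 3. An upper bound in the general case

In higher dimension we have no short list of competitors. We search instead for a negative cycle by repeated squaring.

**Proposition 2.** *For $n\ge2$ and any instance in $\mathbb R^d$, the set $S(I)$ has at most $2(n^6d)^{\lceil\log_2n\rceil+1}$ components.*

*Proof.* Let $\mathcal E$ be the linear span of the functions $W_{ij}(p)$. Its elements are combinations of at most $n^2d$ exponentials, so each nonzero element has fewer than $n^2d$ zeros. Define

$$D^{0}_{ij}=W_{ij}-W_{ii},\qquad D^{k+1}_{ij}=\min_l\big(D^{k}_{il}+D^{k}_{lj}\big).$$

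Since $D^0_{ii}=0$, the entry $D^k_{ij}$ is the least $D^0$-weight of a walk from $i$ to $j$ with at most $2^k$ arcs. The identity is optimal exactly when no directed cycle has negative weight. With $K=\lceil\log_2n\rceil$, this means that $D^K_{ii}\ge0$ for all $i$.

We claim that finitely many points cut $(1,\infty)$ into at most $(n^6d)^k$ open intervals, on each of which every entry of $D^k$ agrees with an element of $\mathcal E$. This is clear for $k=0$. On an interval of stage $k$, each of the $n^2$ entries of $D^{k+1}$ is a minimum of $n$ elements of $\mathcal E$. Cut at the zeros of their nonzero pairwise differences. There are at most $n^4/2$ differences, hence at most $n^6d$ subintervals. This proves the claim.

Finally, cut each interval of stage $K$ at the zeros of those diagonal entries that do not vanish identically on it. This leaves at most $(n^6d)^{K+1}$ open intervals, on each of which membership in $S(I)$ is constant. The factor $2$ accounts for the cutting points. □

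**Remark 1.** No finite sample suffices for Lipschitz classes of the kind considered in [14, Proposition 2]. Take $n=d=2$ and the costs $h(\|x-y\|_2)$, where the slopes of $h$ lie in $[\lambda,\Lambda]$ and $0<\lambda<\Lambda$. A quadrilateral $x_1y_1x_2y_2$ can have any four side lengths near $1$. Choose $V$ disjoint intervals $[a_j-\delta,a_j+\delta]$ near $1$, and $\delta'>0$ with $\Lambda\delta'<(\Lambda-\lambda)\delta$.

Let $I_{j,1}$ have true sides $a_j\pm\delta$ and false sides $a_j,a_j$. Let $I_{j,0}$ have true sides $a_j,a_j+\delta'$ and false sides $a_j\pm\delta$. No strictly increasing $h$ succeeds on both. All patterns are obtained by adding tents of height $\pm(\Lambda-\lambda)\delta/2$ on the intervals to a line of slope $(\Lambda+\lambda)/2$. So the proof of Lemma 1(b) applies for every $V$.

## 4. Correct matching: lower bounds in the planar case

We first build a weighted planar digraph whose negative cycles evaluate a formula. We then turn it into two catalogues.

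**Notations.** Fix $m\ge1$ and put

$$R=2^m,\qquad L=(m+1)R,\qquad M=20L,\qquad H_k=M^{m-k},\qquad\rho=R/M\le1/40.$$

A *digit* is an element of $\{0,\dots,R-1\}$. We read $v\in\{0,1\}^{m^2}$ as the binary expansions of $m$ digits $r_1,\dots,r_m$, and set $t_v=\sum_kr_kH_k$. For $0\le k\le m$, let $T_k$ be the set of reals $t$ for which there are digits $r_1,\dots,r_k$ such that

$$s_k:=t-\sum_{j\le k}r_jH_j\quad\text{satisfies}\quad|s_k|\le RH_{k+1}.$$

For $k\ge1$ this condition gives $|s_{k-1}|\le(R-1)H_k+RH_{k+1}\le RH_k$. So $T_k\subseteq T_{k-1}$, with the same first digits. The digits of $t$ are unique because $H_j>2RH_{j+1}$.

A *network* is a digraph drawn without crossings in a rectangle, with every arc running from left to right. Its inputs and outputs lie on the left and right sides and are numbered upwards from $0$. Its weights are polynomials in $t$ of degree at most two, and may be negative. We write $D(b,b')$ for the least weight of a path from input $b$ to output $b'$, or $+\infty$ if there is none.

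A plane digraph is *bimodal* if the incoming arcs are consecutive around each vertex. Networks are bimodal.

**Lemma 3.** *Let $0\le k\le m$, let $B\ge0$ be an integer with $B+kR\le L$, and let $|w|\le4H_{k+1}$. There is a network $\mathcal N_k(B,w)$ with inputs and outputs $0,\dots,B$ and $O(3^kLR)$ arcs such that, for all $t\in T_k$,*

$$D(b,b)=(s_k-wb)^2,\qquad D(b,b')\ge H_k^2/8\quad\text{if }b\ne b'.$$

*Proof.* For $k=0$, join input $b$ to output $b$ by an arc of weight $(t-wb)^2$. Now let $k\ge1$, and write $H=H_k$, $\bar H=H-w\in(0,2H]$ and $s=s_{k-1}$.

We first build a *link* with inputs $0,\dots,B$ and outputs $0,\dots,B+R-1$. It has $R-1$ layers. In layer $j$, a path either keeps its label at no cost, or raises it by one at cost $(2j-1)H\bar H$. These arcs do not cross. The cheapest way to rise by $r$ uses the first $r$ layers and costs $r^2H\bar H$.

Add an arc of weight $-b^2\bar H(H+\bar H)$ before input $b$, and an arc of weight $-c^2H(H+\bar H)$ after output $c$. The distance from $b$ to $c$ in the link is then

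$$-(cH+b\bar H)^2\quad\text{if }c-b\text{ is a digit},$$

and $+\infty$ otherwise.

Let $\mathcal N_k(B,w)$ consist of the following five networks in series:

1. $\mathcal N_{k-1}(B,-2\bar H)$, with weights multiplied by $1/4$;
2. the link, with weights multiplied by $1/2$;
3. $\mathcal N_{k-1}(B+R-1,2H)$, with weights multiplied by $1/2$;
4. the mirror image of the link, directed from left to right, with weights multiplied by $1/2$;
5. $\mathcal N_{k-1}(B,-2\bar H)$, with weights multiplied by $1/4$.

The three recursive copies satisfy the hypotheses of the lemma. The links have $O(LR)$ arcs, which gives the bound on the size. Fix $t\in T_k$. By induction, all input-to-output distances in the three copies are nonnegative.

Suppose a path leaves one of the copies with a label different from the one it entered with. It pays at least $H_{k-1}^2/32=12.5L^2H^2$ there. All labels are at most $L$, so the two links together contribute at least $-9L^2H^2$. The total exceeds $H^2/8$.

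Every other path has labels $b,c,b'$ at the ends of the three copies respectively, where $r=c-b$ and $r'=c-b'$ are digits. The least weight for these labels is

$$\tfrac14(s+2\bar Hb)^2-\tfrac12(cH+b\bar H)^2+\tfrac12(s-2Hc)^2-\tfrac12(cH+b'\bar H)^2+\tfrac14(s+2\bar Hb')^2.$$

Apply the identity $\frac12X^2+\frac12Y^2-(\frac{X-Y}2)^2=(\frac{X+Y}2)^2$ with $Y=s-2Hc$, once for $X=s+2\bar Hb$ and once for $X=s+2\bar Hb'$. The weight becomes

$$\tfrac12(s-rH-wb)^2+\tfrac12(s-r'H-wb')^2. \tag{3}$$

Now $s-rH=s_k+(r_k-r)H$, and $|s_k|+|w|L\le(R+4L)H/M\le H/4$. If $r\ne r_k$ or $r'\ne r_k$, then (3) is at least $\frac12(3H/4)^2>H^2/8$. If $r=r'=r_k$, then $b=b'$ and (3) equals $(s_k-wb)^2\le H^2/16$. This last choice is available for every $b$, and both assertions follow. □

**Lemma 4.** *Let $F$ be a CNF formula with $m^2$ variables and $C$ clauses, and let $\gamma=1/(5M)$. There is a bimodal plane digraph with $(C+1)2^{O(m)}$ arcs, weighted by polynomials in $t$ of degree at most two, such that:*

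1. *if $t=t_v$ and $F(v)=1$, every directed cycle has weight at least $\gamma$;*
2. *unless $|t-t_v|\le\rho$ for some $v$ with $F(v)=1$, some directed cycle has weight at most $-\gamma$.*

*The coefficients are rationals with $O(m^2)$ bits, and the construction takes time polynomial in $(C+1)2^m$.*

*Proof.* For $1\le k\le m$ and $t\in T_{k-1}$, let $\sigma_k=s_{k-1}/H_k\in[-R,R]$. Then $t\in T_k$ exactly when $\sigma_k$ is within $\rho$ of a digit, and this digit is $r_k$.

For $z\in\frac12\mathbb Z\cap[-R,R]$, take $\mathcal N_{k-1}(2R,\pm H_k/2)$, with the sign of $z$, and use only the input and output numbered $2|z|$. Dividing the weights by $H_k^2$ gives a two-terminal network $E_{k,z}$ whose distance on $T_{k-1}$ is $(\sigma_k-z)^2$.

To *close* a two-terminal network at threshold $\lambda$, add an arc of weight $-\lambda$ from its output to its input, drawn around the rectangle. The result is plane and bimodal. Its least cycle weight is the distance minus $\lambda$. Our digraph is the disjoint union of three kinds of tests.

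*Range test.* This is a loop of weight $(R-\frac14)^2-(t/H_1)^2$. Its weight is at most $-\gamma$ outside $T_0$. It is at least $\gamma$ at every $t_v$, since $0\le t_v/H_1\le R-\frac12$.

*Digit tests.* For every $k$, and every $z\in\frac12\mathbb Z\cap[-R,R]$ that is not a digit, close $E_{k,z}$ at threshold $(\frac12-\rho)^2+\gamma$.

If $t\in T_{k-1}\setminus T_k$, then $\sigma_k$ is either within $\rho$ of an integer that is not a digit, or within $\frac12-\rho$ of an element of $\mathbb Z+\frac12$. In both cases one of these tests has a cycle of weight at most $-\gamma$.

At $t=t_v$, we have $0\le\sigma_k-r_k\le\rho':=(R-1)/(M-1)$, and $\rho-\rho'\ge1/(2M)$. Every cycle in these tests then has weight at least

$$(\tfrac12-\rho')^2-(\tfrac12-\rho)^2-\gamma=(\rho-\rho')(1-\rho-\rho')-\gamma\ge\gamma.$$

*Clause tests.* Discard tautological clauses. For each remaining clause, let $Z_k$ be the nonempty set of values of $r_k$ that make none of its literals true. Put the networks $E_{k,z}$, $z\in Z_k$, in parallel. Put the $m$ resulting networks in series, and close at threshold $\frac12$. For $t\in T_m$, the least cycle weight is

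$$\sum_{k=1}^m\min_{z\in Z_k}(\sigma_k-z)^2-\tfrac12.$$

If the digits of $t$ violate the clause, this is at most $m\rho^2-\frac12\le-\gamma$. Otherwise it is at least $(1-\rho)^2-\frac12\ge\gamma$.

These estimates prove assertion 1. For assertion 2, the first two kinds of tests handle $t\notin T_m$. If $t\in T_m$ has digits $v$, then $|t-t_v|\le\rho$, and a clause test handles the case $F(v)=0$. The bounds on size, bit length and time follow from the explicit recursion of Lemma 3. □

To pass from digraphs to point sets, we use a classical drawing theorem.

**Theorem 3** ([18])**.** *A simple planar graph with $N$ vertices and maximum degree at most four can be drawn, in polynomial time, in a grid of area $O(N^2)$, with vertices at grid points and edges along internally disjoint grid paths.*

**Lemma 5.** *Let $G$ be a bimodal plane digraph with $N\ge1$ arcs, weighted by polynomials in $p$ of degree at most two. Let $P\ge1$ and $0<\gamma\le1$. For either cost in (1), there is a planar instance of size $O(N^2)$ such that, for every $p>1$:*

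1. *if $p\le P$ and all directed cycles of $G$ have weight at least $\gamma$, then $\mathsf{Id}$ is the unique optimal matching;*
2. *if some directed cycle has weight at most $-\gamma$, then $\mathsf{Id}$ is not optimal.*

*If $N$, $P$, $\gamma$ and the coefficients are rationals with at most $b$ bits, such an instance with $O(b)$-bit rational coordinates can be computed in time polynomial in $N$ and $b$.*

*Proof. Step 1: a subgraph of the lattice.* Add to $G$ a separate loop of weight $P+1-p$, which we call the *guard*. Replace each vertex by a binary tree collecting its incoming arcs, followed by an arc and a binary tree distributing its outgoing arcs. Bimodality allows this without crossings. Subdivide arcs to make the underlying graph simple, and give all new arcs weight zero. Then delete everything that lies on no directed cycle.

Cycle weights are unchanged, and there are now $N'=O(N)$ arcs. Each vertex has in- and out-degrees $(1,1)$, $(2,1)$ or $(1,2)$.

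Draw this graph by Theorem 3 and scale the drawing by $40$. Call a lattice point even or odd according to the sum of its coordinates. All vertices are now at even points, and we move those of type $(2,1)$ to odd points as follows. Such a vertex is a T-junction. Take local coordinates in which it is at $(0,0)$, with its bar horizontal and its stem pointing up. Replace the beginning $(0,0),(0,1),(0,2)$ of the stem by $(1,0),(1,1),(1,2),(0,2)$. The junction is now at $(1,0)$.

The lattice points and unit segments of the drawing form an induced subgraph $\Gamma$ of $\mathbb Z^2$, oriented along the arcs. Each odd point has exactly one outgoing edge, and each even point has exactly one incoming edge. So the edges directed from odd to even points form a perfect matching.

Call the even points $x_i$ and the odd points $y_i$, labelled so that this matching is $\mathsf{Id}$. Then $n=O(N^2)$. The cycles of $\Gamma$ that alternate with respect to $\mathsf{Id}$ are exactly its directed cycles. Hence every perfect matching of $\Gamma$ arises from $\mathsf{Id}$ by switching along disjoint directed cycles.

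*Step 2: the weights.* Let $a_0=1/(8n)$, and define

$$a(u)=a_0e^u\quad\text{for the cost }\|\cdot\|_p^p,\qquad a(u)=\sqrt{(1+a_0^2)e^{2u}-1}\quad\text{for the cost }\|\cdot\|_2^p.$$

For $|u|\le a_0^2/4$ we have $0<a(u)\le2a_0$. The cost of the vector $(1,\pm a(u))$ is $1+\kappa^pe^{pu}$ in the first case, with $\kappa=a_0$. It is $\kappa^pe^{pu}$ in the second, with $\kappa=\sqrt{1+a_0^2}$.

Apply (2) with $k=3$ to the weight $Q$ of every arc, using the same $\theta,\eta$ for all arcs. By Lemma 2 we can arrange that all $|u_i|,|u_i'|\le a_0^2/4$ and

$$\Big|\frac{f_Q(p)}{\eta p}-Q(p)\Big|\le\frac{\gamma}{2N'}\qquad\text{for }1\le p\le P+2. \tag{4}$$

In the interior of each arc, choose twelve consecutive collinear steps starting at an even point. Move their points perpendicularly to the arc, so that the steps have lateral increments

$$a(u_i'),\quad a(u_i),\quad-a(u_i'),\quad-a(u_i)\qquad(i=0,1,2).$$

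The increments sum to zero, so the ends of the stretch stay fixed. No point moves by more than $4a_0\le1/4$. The steps involving $u_i$ are true pairs, and those involving $u_i'$ are not. All other edges of $\Gamma$ keep cost $1$. Switching along a directed cycle therefore changes the total cost by exactly

$$2\kappa^p\sum f_Q(p), \tag{5}$$

where the sum runs over the arcs of the cycle.

*Step 3: other matchings.* An edge of $\Gamma$ costs between $1$ and $(1+\frac1{4n})^p$. Two nonadjacent lattice points of opposite parity differ by at least $2$ in some coordinate. After the displacement, such a pair costs at least $(3/2)^p$. By convexity, the cost of $\mathsf{Id}$ is at most

$$n\big(1+\tfrac1{4n}\big)^p\le n-1+(5/4)^p<n-1+(3/2)^p.$$

So a matching that is not contained in $\Gamma$ costs more than $\mathsf{Id}$. Together with (4) and (5), this proves assertion 1, and it proves assertion 2 for $p\le P+2$.

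*Step 4: large exponents.* For the guard, $c_0>0>c_1$ and $c_2=0$, so

$$f_Q(p)=-1+e^{p\eta c_0}+e^{p(\theta+\eta c_1)}-e^{p\theta}.$$

We take $\eta$ small enough that $0<\eta c_0<\theta+\eta c_1<\theta$. By Descartes' rule, $f_Q$ has at most two real zeros. One is $0$. By (4), $f_Q(P)>0>f_Q(P+2)$, so the other lies in $(P,P+2)$. Thus $f_Q<0$ on $[P+2,\infty)$, and $\mathsf{Id}$ is never optimal there. This completes assertion 2.

*Step 5: precision.* By the error bound of Lemma 2, all the requirements on $\theta$ and $\eta$ can be met with a factor two to spare, with $\theta^{-1},\eta^{-1}\le2^{O(b)}$. Round each offset $a(u)$ to within $\delta$, rounding equal offsets alike. This amounts to changing $u$ by $O(n\delta)$, which changes $f_Q(p)/(\eta p)$ by $O(n\delta/\eta)$ on $[1,P+2]$. A suitable $\delta=2^{-O(b)}$ preserves (4), the bounds on the offsets and the order of the guard's exponents. Steps 2 to 4 then apply to the rounded points. □

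*Proof of Theorem 2.* Substitute $t=(p-\alpha)/\beta$ in the digraph of Lemma 4, and apply Lemma 5 with $P=\alpha+\beta M^m$. The two assertions follow from those of the lemmas, since $\rho<1/2$. □

*Proof of Theorem 1.* The upper bounds follow from Proposition 2 and Lemma 1(a), and restricting $p$ does not affect these arguments.

For the lower bounds, take $m=\lfloor c\log n\rfloor$, with $c>0$ small enough that the instances of Theorem 2 with one clause have size at most $n$. Embed the plane in $\mathbb R^d$ as a coordinate plane. Reach size exactly $n$ by adding coincident pairs $x_i=y_i$ at $\ell_\infty$-distance more than $2n$ from all other points. Breaking such a pair costs more than $(2n)^p$, which exceeds the cost of $\mathsf{Id}$. So success sets are unchanged.

Let $I_{j,b}$ be the instance for the formula "$v_j=b$", where $1\le j\le m^2$. The intervals $|p-p_v|<\beta/2$ are disjoint. Hence $S(I_{j,0})\cap S(I_{j,1})=\emptyset$, while $p_v\in S(I_{j,v_j})$ for all $j$. Lemma 1(b) applies with $V=m^2$.

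For $j=m^2$, success and failure alternate along the $2^{m^2}$ exponents $p_v$. This gives at least $2^{m^2-1}=n^{\Omega(\log n)}$ components.

Finally, the choice $\alpha=2$, $\beta=1$ makes all $p_v$ integers. A suitable $\alpha$ and a small $\beta$ put them in any given interval. □

*Proof of Corollary 1.* Let $F$ be a $k$-CNF formula with $\nu$ variables, where $k$ is fixed. It has $O(\nu^k)$ distinct clauses. Take $m=\lceil\sqrt\nu\rceil$, $\alpha=2$, $\beta=1$ and $P=2+M^m=2^{\nu+o(\nu)}$. By Lemmas 4 and 5, the instance $I_F$ has bit size $s\le2^{O(\sqrt\nu)}$ and is computed in time $2^{O(\sqrt\nu)}$.

If $F$ is satisfiable, $S(I_F)$ contains an integer at most $P$. Otherwise it is empty. The two algorithms in the statement would therefore decide satisfiability in time $2^{o(\nu)}$ and $2^{(1-c+o(1))\nu}$ respectively, where we may assume $c<1$. □

**Remark 2.** Problem 6 of [14] uses the cost $\|x-y\|_p$, without the power. The lower bounds on the number of components and on $\mathsf{VC}(n)$ hold for this cost too. Take $a(u)=a_0e^u$ and fix the $u_i,u_i'$ first. Then, as $a_0\to0$,

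$$\|(1,a(u))\|_p=1+\frac{a_0^p}{p}\big(e^{pu}+O(a_0)\big)$$

uniformly on $[1,P+2]$. For small $a_0$, cycles of weight at least $\gamma$ in absolute value thus keep their sign. Step 3 holds with the powers removed. So Lemma 5 remains valid for $p\le P$, which covers all the $p_v$. We do not have a matching upper bound for this cost, since Descartes' rule no longer applies.

The comparisons at the exponents $p_v$ are strict. If $\mathcal D$ is uniform on a small enough neighbourhood of $I_F$, the probability of a correct matching at $p_v$ is therefore exactly $F(v)$, whatever the rule for ties. Bounded support and a density do not make the dependence on $p$ simple. Whether i.i.d. Gaussian noise allows tuning with $o(\log^2n)$ examples, for fixed $\epsilon$, is not settled here.
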